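\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Estimating Rate-Distortion Functions by Globally Convergent Training of an Energy-Based Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate-distortion (RD) function is the limit of lossy compression, and neural networks are widely used to estimate it from data.
The consistency theorems for these estimators assume that a nonconvex training problem is solved exactly.
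For the energy-based estimator of Wu, Xu, Chen, Wu and Zhang, the argument also requires exact samples from the model and an optimal reproduction distribution that has a density.
We remove these three requirements for a class of smooth distortion measures that includes squared error.
After weight decay and a $\chi^2$ penalty are added to the loss, stochastic gradient descent with finite Langevin chains returns an estimate that converges almost surely to the optimal value, for every source on $\R^d$.
In fixed dimension, the total cost is polynomial in the sample size, the radius of the data and the inverse accuracy.
For sub-Gaussian sources under squared error, the computed estimate has error of order $N^{-1/2}$ from $N$ samples.
Without the penalty, the same network can have a local minimum whose loss is more than ten times the optimal value.
\end{abstract}

\section{Introduction}

The rate-distortion (RD) function \cite{shannon} gives the least rate at which a source can be described with a prescribed fidelity.
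For finite alphabets it is computed by the Blahut-Arimoto (BA) algorithm \cite{blahut}, and continuous sources can be treated by discretization \cite{chen}.

When the source is known only through samples, the reproduction distribution is often represented by a neural network \cite{sandwich,nerd} or by moving particles \cite{wgd}; see \cite{survey} for a recent survey.
The statistical theory of these methods concerns exact minimizers.
Harrison and Kontoyiannis \cite{hk} proved strong consistency of the plug-in estimator, and Lei, Hassani and Saeedi Bidokhti \cite{nerd} proved it for the globally optimal neural generator.
Yang, Eckstein, Nutz and Mandt \cite{wgd} obtained the rate $N^{-1/2}$ for sub-Gaussian sources under squared error.

Building on an observation of Li and Guyot \cite{li}, Wu, Xu, Chen, Wu and Zhang \cite{ebrd} introduced the energy-based rate-distortion (EBRD) model.
One energy network represents both the reproduction marginal and the conditional distribution, and it is trained by stochastic gradient descent with Langevin Markov chain Monte Carlo (MCMC).
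Their Theorem~1 asserts that the infimum of the empirical loss over a suitable compact parameter set converges almost surely to the optimal value $F^*$.

That theorem does not describe the output of the training algorithm.
First, the loss is a difference of two convex functionals of the energy, so gradient descent need not find the infimum.
Second, the samples are assumed exact, whereas a Langevin chain can take a time exponential in the height of the energy barriers.
Third, the proof assumes that the optimal marginal has a Boltzmann density.
This already fails for bounded scalar sources under squared error, whose optimal marginals are discrete \cite{rose}.
Such sources drive the energy towards deep, separated wells, which aggravates the first two problems.

The available optimization guarantees are for methods that update the distribution directly.
They cover BA on a grid \cite{chen} and weighted particle methods \cite{chizat,ywr}, where convexity in the distribution can be used.
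For Wasserstein gradient descent, \cite[Prop.~4.2]{wgd} shows that the gradient tends to zero.
To our knowledge, no global guarantee has been proved for the trained output of a neural RD estimator.

In this paper, we prove consistency for the estimate that is actually computed.
We keep the stochastic gradient and the Langevin chains of \cite{ebrd}, and add weight decay and a $\chi^2$ penalty whose gradient needs only Gaussian samples.
The penalty makes every approximate stationary point in a large sublevel set nearly optimal among all reproduction distributions (Theorem~\ref{thm:land}), which is false without it (Proposition~\ref{prop:trap}).
It also keeps the energy barriers logarithmic, so that training and sampling take polynomial time in fixed dimension (Theorem~\ref{thm:train}).
Our main result, Theorem~\ref{thm:main}, gives almost sure convergence of the computed estimate for every source.
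It also covers the learned conditional distributions, and it attains the rate that \cite{wgd} proves for exact minimizers.

Several ingredients come from elsewhere.
Agarwal, Kakade, Lee and Mahajan \cite{aklm} used a logarithmic barrier to turn stationarity into optimality for tabular softmax policies, and Du and Mordatch \cite{du} penalized energy magnitudes to stabilize training.
We also use random features \cite{rr}, the small displacement of hidden weights in wide networks \cite{lazy}, and the randomized output of \cite{gl}.
The new difficulty is that a small network gradient controls the first variation of the loss only against test functions that the network represents with moderate weights.
We overcome it by testing against a narrow bump and then against the energy itself.

\section{Preliminaries}

\subsection{Energy-Based Models and Langevin Sampling}

An energy $V:\R^d\to\R$ defines a density $q\propto e^{-V}$.
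As in \cite{ebrd}, it is sampled by $K$ steps of the chain
\begin{equation}\label{eq:ula}
y^{(j)}=y^{(j-1)}-\frac{\epsilon^2}{2}\nabla V(y^{(j-1)})+\epsilon z^{(j)},
\end{equation}
where $y^{(0)},z^{(1)},z^{(2)},\dots$ are independent with law $\mathcal N(0,I)$.
Write $q^{(j)}$ for the law of $y^{(j)}$, and $\osc f=\sup f-\inf f$.
The following lemma combines the Bakry-\'Emery and Holley-Stroock criteria \cite[Ch.~5]{bgl} with \cite[Thm.~1]{vw}.

\begin{lemma}\label{lem:ula}
Let $V\in C^2(\R^d)$ satisfy $\|\nabla^2V\|\le H$, and suppose that $V$ is the sum of an $\alpha_0$-strongly convex function and a function of oscillation at most $\Delta$.
Put $\alpha=\alpha_0e^{-\Delta}$.
Then $\KL(q'\|q)\le\frac1{2\alpha}\E_{q'}|\nabla\log(q'/q)|^2$ for every smooth positive density $q'$.
If $\epsilon^2\le\alpha/(2H^2)$, then
\[
\KL(q^{(K)}\|q)\le e^{-\alpha\epsilon^2K/2}\KL(q^{(0)}\|q)+4\epsilon^2dH^2/\alpha .
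\]
\end{lemma}

\subsection{Rate-Distortion Theory}

Both alphabets are $\R^d$, the distortion measure $\rho\ge0$ is measurable, and $\beta>0$ is fixed.
Put $\kappa=e^{-\beta\rho}$.
For a source distribution $P$ and a reproduction distribution $Q$, define
\[
Z_Q(x)=\int\kappa(x,y)\,Q(\mathrm dy),\qquad F(P,Q)=-\int\log Z_Q\dd P,\qquad F(P)=\inf_QF(P,Q).
\]
The RD function $R_P$ satisfies $F(P)=\inf_D\{R_P(D)+\beta D\}$; see, e.g., \cite{wgd}.
The conditional distribution associated with $Q$ is $\kappa(x,y)Q(\mathrm dy)/Z_Q(x)$.
Under it, $I(X;Y)+\beta\,\E\rho(X,Y)\le F(P,Q)$, and the law of $Y$ has $Q$-density
\[
c_Q(y)=\int\frac{\kappa(x,y)}{Z_Q(x)}\,P(\mathrm dx).
\]
Jensen's inequality gives $F(P,Q)\le F(P,Q')+\log\int c_Q\dd Q'$ for every $Q'$.
This yields Blahut's bound \cite{blahut},
\begin{equation}\label{eq:blahut}
F(P,Q)\le F(P)+\log\sup_yc_Q(y).
\end{equation}

The following assumption is in force throughout.

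\begin{assumption}\label{ass}
There are constants $\ell,\ell'$ such that, for every $x$:
(i) $\int\kappa(x,y)\dd y<\infty$;
(ii) $\rho(x,x)=0$, and $\rho(x,\cdot)$ is $C^2$ with $\|\nabla_y^2\rho\|\le\ell$;
(iii) $\rho(x,\cdot)$ is within uniform distance $\ell'$ of a convex function.
\end{assumption}

Condition (i) follows from the hypothesis of \cite[Thm.~1]{ebrd}, while (ii) and (iii) are additional.
All three hold for squared error.
The $L_1$ distortion and other norms are treated in Section~\ref{sec:disc}.

Since $\rho\ge0$, condition (ii) gives $\rho(x,y)\le\ell|x-y|^2/2$ and $|\nabla_y\rho|^2\le2\ell\rho$.
Hence $\kappa(x,\cdot)$ is $\sqrt{\beta\ell}$-Lipschitz, and by (i) it vanishes at infinity.
We call $s\ge1$ a \emph{radius} of $P$ if, for $P$-almost every $x$,
\[
|x|\le s\qquad\text{and}\qquad\rho(x,y)\ge\rho(x,0)\ \text{ whenever }|y|\ge s .
\]
In that case $c_Q(y)\le c_Q(0)$ for $|y|\ge s$.
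The empirical distribution $P_N$ of any data $x_1,\dots,x_N$ has a radius.
For squared error one can take $s=\max\{1,2\max_i|x_i|\}$.

\subsection{The EBRD Estimator}

An energy network $E_\theta$ defines $q_\theta(y)\propto e^{-E_\theta(y)}$ and $p_\theta(y|x)\propto e^{-E_\theta(y)-\beta\rho(x,y)}$.
The loss of \cite{ebrd} is $\cL(\theta)=F(P,q_\theta)$.
We abbreviate $Z_{q_\theta}$ and $c_{q_\theta}$ to $Z_\theta$ and $c_\theta$.
Given model samples $y_1,\dots,y_M$, the reported estimate is
\begin{equation}\label{eq:lhat}
\hL(\theta)=-\frac1N\sum_{i=1}^N\log\Big(\frac1M\sum_{j=1}^M\kappa(x_i,y_j)\Big),
\end{equation}
with $M=N$ in \cite{ebrd}.
This is the value of $F(P_N,\cdot)$ at the empirical distribution of the $y_j$.
Therefore $\hL(\theta)\ge F(P_N)$, however the $y_j$ were produced.

The reported distortion $\widehat D$ is that of the channel sending $x_i$ to $y_j$ with probability proportional to $\kappa(x_i,y_j)$.
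The reported rate $\widehat R=\hL-\beta\widehat D$ is the average divergence of this channel from the uniform law on the indices $j$, so it is at least the mutual information of the channel.
Thus
\[
0\le\widehat R-R_{P_N}(\widehat D)\le\hL(\theta)-F(P_N),
\]
and a bound on $\hL$ also locates the reported pair relative to the RD curve of the data.

\section{Penalized Energy-Based Model of the Rate-Distortion Function}

In this section, we define the penalized model, analyze its stationary points and compare it with the unpenalized model.

\subsection{The Model and Its Training}

Let $P$ be a distribution with radius $s$.
All parameters are determined by one integer
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{\Lambda_0,\ s,\ \beta\ell,\ e^{\beta\ell'}\},
\end{equation}
where $\Lambda_0$ is a sufficiently large constant depending only on $d$.
The target accuracy is $1/\Lambda$.
A quantity is called \emph{polynomial} if it is bounded by a power of $\Lambda$ whose exponent depends only on $d$.
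Unless stated otherwise, $C$ denotes a constant depending only on $d$, which may change between occurrences.
Set
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda=\Lambda^{-4},\qquad\sigma=\Lambda^{-3d-15},\qquad\xi=\Lambda^{-11}(\sigma/\Lambda)^d,\qquad\Omega=(\sigma\xi)^{-1},\\
B=\Lambda^2\Omega,\qquad A=2B(2\Omega)^d,\qquad\mu=\Lambda^{-k},\qquad W=\mu^{-3}.
\end{gathered}
\end{equation}
Here $k=k(d)$ is any integer large enough that $\mu\le(\xi/A)^4$ for all $\Lambda\ge2$.
It is fixed before $\Lambda_0$.

Fix a smooth function $\zeta:\R^d\to[0,1]$ that equals $1$ for $|y|\le2$ and $0$ for $|y|\ge3$.
The energy is a quadratic term plus a network with one hidden layer:
\begin{equation}\label{eq:net}
E_\theta(y)=\frac{|y|^2}{2s^2}+f_\theta(y),\qquad
f_\theta(y)=\frac{\zeta(y/s)}{\sqrt W}\sum_{l=1}^Wa_l\tanh(w_l\cdot y+b_l).
\end{equation}
All of $\theta=(a,w,b)$ is trained.
The initial point $\theta_0$ has $a=0$, and its pairs $(w^0_l,b^0_l)$ are independent and uniform on $[-\Omega,\Omega]^d\times[-B,B]$.

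Let $q_0=\mathcal N(0,s^2I)$ and $r_\theta=q_\theta/q_0=e^{-f_\theta}/\int e^{-f_\theta}\dd q_0$.
With $U,U'$ independent of law $q_0$, the penalty and the objective are
\begin{equation}\label{eq:J}
\Pi(\theta)=\lambda\,\E\cosh\big(f_\theta(U)-f_\theta(U')\big),\qquad
J(\theta)=\cL(\theta)+\Pi(\theta)+\frac\mu2|\theta-\theta_0|^2 .
\end{equation}
By the symmetry between $U$ and $U'$,
\begin{equation}\label{eq:chi}
\frac{\Pi(\theta)}{\lambda}=\int e^{f_\theta}\dd q_0\int e^{-f_\theta}\dd q_0=\int\frac{\mathrm dq_0}{r_\theta}=1+\chi^2(q_0\|q_\theta).
\end{equation}

\begin{proposition}\label{prop:grad}
Let $G_\theta=r_\theta\,(c_\theta-1-\Pi(\theta))+\lambda/r_\theta$. Then
\[
\nabla J(\theta)=\int G_\theta\,\nabla_\theta f_\theta\dd q_0+\mu(\theta-\theta_0),\qquad
\int G_\theta\dd q_0=0,\qquad\int|G_\theta|\dd q_0\le2+2\Pi(\theta).
\]
\end{proposition}

\begin{proof}
The function $f_\theta$ and its derivatives are bounded in $y$, locally uniformly in $\theta$, so we may differentiate under the integrals.
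As in \cite[Prop.~1]{ebrd},
\[
\nabla\cL=\E_P\E_{p_\theta(\cdot|X)}\nabla_\theta f_\theta-\E_{q_\theta}\nabla_\theta f_\theta=\int r_\theta(c_\theta-1)\nabla_\theta f_\theta\dd q_0 .
\]
The product rule in \eqref{eq:chi} gives $\nabla\Pi=\int(\lambda/r_\theta-\Pi\,r_\theta)\nabla_\theta f_\theta\dd q_0$.
The remaining claims follow from \eqref{eq:chi} and $\int r_\theta\dd q_0=\int r_\theta c_\theta\dd q_0=1$.
\end{proof}

The training procedure is Algorithm~\ref{alg}.
The first two terms of its stochastic gradient are those of \cite{ebrd}.
We state it with batch size one; the proofs are unchanged if $g_t$ is an average of independent copies.

\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Training of the Penalized EBRD Model}\label{alg}
\begin{algorithmic}
\REQUIRE Distribution $P$; initial point $\theta_0$; number of iterations $T$; learning rate $\gamma$; Langevin parameters $K,\epsilon$.
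\FOR{$t=0,1,\dots,T-1$}
\STATE Draw $x\sim P$ and $U,U'\sim q_0$ independently.
\STATE Obtain $y$ from \eqref{eq:ula} with $V=E_{\theta_t}+\beta\rho(x,\cdot)$, and $y'$ from \eqref{eq:ula} with $V=E_{\theta_t}$.
\STATE Holding the samples fixed, compute
\[
g_t=\nabla_\theta\Big[E_\theta(y)-E_\theta(y')+\lambda\cosh\big(f_\theta(U)-f_\theta(U')\big)\Big]_{\theta=\theta_t}+\mu(\theta_t-\theta_0).
\]
\STATE Set $\theta_{t+1}=\theta_t-\gamma g_t$.
\ENDFOR
\RETURN $\hat\theta=\theta_{\hat t}$, with $\hat t$ drawn independently and uniformly from $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Stationary Points Are Nearly Optimal}

Our parameter domain is the sublevel set $\Theta=\{\theta:J(\theta)\le\Lambda^7\}$.
The three terms of $J$ are nonnegative.
Hence $\Theta$ is compact, and on it
\begin{equation}\label{eq:apriori}
|\theta-\theta_0|\le\sqrt{2\Lambda^7/\mu},\qquad\int\frac{\mathrm dq_0}{r_\theta}\le\Lambda^{11},\qquad\int|G_\theta|\dd q_0\le4\Lambda^7 .
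\end{equation}
Write $\Ball(z,u)$ for the closed ball with center $z$ and radius $u$.
The density of $q_0$ is at least $s^{-d}/C$ on $\Ball(0,4s)$, so
\begin{equation}\label{eq:ball}
q_0(\Ball(z,u))\ge(u/\Lambda)^d/C\qquad\text{for }|z|\le3s,\ u\le1 .
\end{equation}

\begin{lemma}\label{lem:sub}
\begin{enumerate}
\item[(a)] For $\theta$ within distance $1$ of $\Theta$, the derivatives of $f_\theta(y)$ in $(\theta,y)$ of order at most two are polynomial, uniformly in $y$.
\item[(b)] For $\theta\in\Theta$, we have $\osc f_\theta\le C\log\Lambda$.
\item[(c)] For $\theta\in\Theta$, the function $c_\theta$ is $\Lambda^{3d+12}$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:par} and \eqref{eq:apriori}, the width and all entries of $\theta$ are polynomial.
The functions $\tanh$ and $\zeta$ have bounded derivatives, and $f_\theta$ vanishes for $|y|\ge3s$.
This proves (a).

Let $H_1\ge1$ be a polynomial Lipschitz constant of $f_\theta$.
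The maximum and the minimum of $f_\theta$ are attained in $\Ball(0,3s)$.
Restrict the two integrals of the product in \eqref{eq:chi} to the balls of radius $1/H_1$ around these two points.
By \eqref{eq:ball}, we obtain $\Lambda^{11}\ge e^{\osc f_\theta-2}(H_1\Lambda)^{-2d}/C$, which proves (b).

For $|x|\le s$, put $S=\Ball(x,\Lambda^{-1/2})$.
On $S$ we have $\kappa(x,\cdot)\ge e^{-1/2}$, and the Cauchy-Schwarz inequality gives $q_0(S)^2\le q_\theta(S)\int r_\theta^{-1}\dd q_0$.
Therefore $Z_\theta(x)\ge\Lambda^{-3d-11}/C$.
Since $\kappa(x,\cdot)$ is $\sqrt\Lambda$-Lipschitz, (c) follows.
\end{proof}

The next lemma, proved in Appendix~\ref{app:feat}, says that the initial hidden layer can represent the bumps $\varphi_z(y)=\exp(-|y-z|^2/(2\sigma^2))$.

\begin{lemma}\label{lem:feat}
With probability at least $1-\Lambda^{-3}$ over $\theta_0$, for every $z\in\Ball(0,s)$ there is $v\in\R^W$ with $|v|\le A$ and
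\[
\sup_{|y|\le3s}\Big|\frac1{\sqrt W}\sum_{l=1}^Wv_l\tanh(w_l^0\cdot y+b_l^0)-\varphi_z(y)\Big|\le\xi .
\]
\end{lemma}

\begin{theorem}\label{thm:land}
On the event of Lemma~\ref{lem:feat}, every $\theta\in\Theta$ with $|\nabla J(\theta)|\le\mu$ satisfies
\begin{equation}\label{eq:cert}
\sup_yc_\theta(y)\le1+\frac1\Lambda\qquad\text{and}\qquad\cL(\theta)\le F(P)+\frac1\Lambda .
\end{equation}
\end{theorem}

\begin{proof}
We drop $\theta$ from the notation and put $\eta=\Lambda^{-2}$, so that $\lambda=\eta^2$.

\emph{Step 1: testing against a bump.}
We claim that
\begin{equation}\label{eq:step1}
\sup c\le1+\Pi+2\eta .
\end{equation}
Otherwise, since $s$ is a radius of $P$, there is $z\in\Ball(0,s)$ with $c(z)>1+\Pi+2\eta$.
By Lemma~\ref{lem:sub}(c), we have $c-1-\Pi\ge\eta$ on $\Ball(z,\Lambda\sigma)$.
On this ball, whatever the value of $r$,
\[
G\ge\eta r+\lambda/r\ge2\sqrt{\eta\lambda}=2\Lambda^{-3}.
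\]
Put $\tilde\varphi(y)=\zeta(y/s)\varphi_z(y)\ge0$.
This function is at least $e^{-1/2}$ on $\Ball(z,\sigma)$ and at most $e^{-\Lambda^2/2}$ outside $\Ball(z,\Lambda\sigma)$.
By \eqref{eq:apriori} and \eqref{eq:ball},
\begin{equation}\label{eq:lower}
\int\tilde\varphi\,G\dd q_0\ge\Lambda^{-3}(\sigma/\Lambda)^d/C-4\Lambda^7e^{-\Lambda^2/2}\ge\Lambda^8\xi/C .
\end{equation}

Take $v$ from Lemma~\ref{lem:feat}, and let $\psi=\langle v,\nabla_af_\theta\rangle$.
Thus $\psi$ is the network with output weights $v$ and the current hidden weights.
Replacing the current hidden weights by the initial ones changes $\psi$, uniformly in $y$, by at most
\[
A(1+3s)|\theta-\theta_0|/\sqrt W\le A(1+3s)\sqrt{2\Lambda^7}\,\mu\le\xi .
\]
Hence $\sup|\psi-\tilde\varphi|\le2\xi$.
Proposition~\ref{prop:grad} gives
\[
\int\psi\,G\dd q_0=\langle v,\nabla_aJ-\mu a\rangle\le A\big(\mu+\sqrt{2\mu\Lambda^7}\big)\le\xi .
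\]
It follows that $\int\tilde\varphi\,G\dd q_0\le(1+8\Lambda^7)\xi$.
For $\Lambda\ge\Lambda_0$ this contradicts \eqref{eq:lower}, so \eqref{eq:step1} holds.

\emph{Step 2: testing against the energy.}
It remains to show that $\Pi$ is small.
Since $f=\langle a,\nabla_af\rangle$, Proposition~\ref{prop:grad} gives
\begin{equation}\label{eq:scale}
\int fG\dd q_0=\langle a,\nabla_aJ\rangle-\mu|a|^2\le\mu|a|-\mu|a|^2\le\mu/4 .
\end{equation}
Put $\Pi'=\Pi+2\eta$ and $h=1+\Pi'-c$.
Then $0\le h\le1+\Pi'$ by \eqref{eq:step1}, and $\int hr\dd q_0=\Pi'$.
Because $f+\log r$ is constant and $\int G\dd q_0=0$,
\[
\int fG\dd q_0=\int hr\log r\dd q_0-2\eta\int r\log r\dd q_0+\lambda\int\frac1r\log\frac1r\dd q_0 .
\]
By the log-sum inequality, the first term is at least $\Pi'\log(\Pi'/\int h\dd q_0)\ge-\Pi'\log(1+1/\Pi')$.
The second term is at least $-2\eta\osc f$, since $\log r\le\osc f$.
By Jensen's inequality and \eqref{eq:chi}, the third term is at least $\Pi\log(\Pi/\lambda)$.
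Moreover,
\[
\Pi'\log(1+1/\Pi')\le\Pi\log(1+1/\Pi)+2\eta\log(1+1/(2\eta)).
\]
Combining these bounds with \eqref{eq:scale} and Lemma~\ref{lem:sub}(b), we obtain
\[
\Pi\log\frac{\Pi^2}{\eta^2(1+\Pi)}\le\frac\mu4+2\eta\log\Big(1+\frac1{2\eta}\Big)+2\eta\osc f\le C\eta\log\Lambda .
\]
If $\Pi\ge2\eta$, the logarithm on the left is at least $\log(4/(1+2\eta))\ge1$.
So in every case $\Pi\le C\eta\log\Lambda$.
Now \eqref{eq:step1} gives $\sup c\le1+C\Lambda^{-2}\log\Lambda\le1+1/\Lambda$, and \eqref{eq:blahut} gives the bound on $\cL$.
\end{proof}

\subsection{Relation with the Unpenalized Model}

The width of the network does not by itself account for Theorem~\ref{thm:land}.
In the next proposition, proved in Appendix~\ref{app:trap}, the only change to the model is that the penalty is removed.

\begin{proposition}\label{prop:trap}
Let $d=1$, $\beta=1$, $\rho(x,y)=(x-y)^2$, $s=20$ and $P=0.998\,\delta_0+0.001\,(\delta_{-10}+\delta_{10})$.
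Then $F(P)<0.016$.
Let the exponent $k$ in \eqref{eq:par} be sufficiently large.
For all large $\Lambda$, with probability at least $1-1/\Lambda$ over $\theta_0$, the function $J_0(\theta)=\cL(\theta)+\frac\mu2|\theta-\theta_0|^2$ has a local minimizer at which
\[
0.19\le\cL(\theta)\le J_0(\theta)\le0.21 .
\]
\end{proposition}

At this minimizer the energy has one deep well near the origin.
Both $q_\theta$ and the conditional distributions are concentrated in that well, so the gradient receives almost no signal from the missing reproduction points near $\pm10$.
The term $\lambda/r_\theta$ in $G_\theta$ restores that signal, because it grows where $q_\theta$ is small.

\section{Convergence Results and Discussions}

We first analyze Algorithm~\ref{alg} for a given distribution, and then let the sample size grow.
From now on, $\hL(\hat\theta)$ denotes \eqref{eq:lhat} with each $y_j$ produced by an independent $K$-step chain \eqref{eq:ula} for $V=E_{\hat\theta}$.
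The cost counts arithmetic operations, random draws, and evaluations of $\rho$, $\zeta$, their gradients and elementary functions.

\subsection{Convergence of Training and Sampling}

\begin{theorem}\label{thm:train}
Let $P$ have radius $s$, and let $\Lambda$ satisfy \eqref{eq:Lambda}.
One can choose $T$, $K$, $1/\gamma$ and $1/\epsilon$ as powers of $\Lambda$, with exponents depending only on $d$, so that the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-3\Lambda^{-3}$, the output $\hat\theta$ of Algorithm~\ref{alg} lies in $\Theta$ and satisfies \eqref{eq:cert}.
In particular, the learned conditional distribution satisfies $I(X;Y)+\beta\,\E\rho(X,Y)\le F(P)+1/\Lambda$ for $X\sim P$.
\item[(b)] If $P=P_N$ and $N,M\le\Lambda$, then with probability at least $1-\Lambda^{-2}$ the conclusions of (a) hold and
\begin{equation}\label{eq:final}
0\le\hL(\hat\theta)-F(P_N)\le\frac2\Lambda+C'\,\frac{s^{d+2}\log^2\Lambda}{M},
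\end{equation}
where $C'$ depends only on $d$ and $\beta\ell$.
\end{enumerate}
The total cost, including all Langevin steps, is polynomial in $\Lambda$.
\end{theorem}

\begin{proof}
\emph{Smoothness.}
By Lemma~\ref{lem:sub}(a) and (b), the bound $\osc f_\theta\le C\log\Lambda$ extends to a neighborhood of $\Theta$ of inverse polynomial radius.
The Hessian of $\cL$ consists of means of $\nabla_\theta^2f_\theta$ and covariances of $\nabla_\theta f_\theta$.
The first two derivatives of the $\cosh$ term are bounded by $e^{\osc f_\theta}$ times a polynomial quantity.
Hence there is a power $H$ of $\Lambda$, with a positive integer exponent depending only on $d$, with two properties.
First, $\|\nabla^2J\|\le H$ within distance $1/H$ of $\Theta$.
Second, whenever $\theta_t\in\Theta$, we have $\sup_y|\nabla_\theta f_{\theta_t}(y)|\le H$ and $|g_t|\le H$.
Set
\[
\delta=\mu\Lambda^{-4},\qquad\gamma=\delta^2H^{-3},\qquad T=H^3\delta^{-4}.
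\]

\emph{Sampling.}
Let $\theta\in\Theta$ and $|x|\le s$, and let $V$ be $E_\theta$ or $E_\theta+\beta\rho(x,\cdot)$.
Then $V$ is the sum of an $s^{-2}$-strongly convex function and a function of oscillation at most $\osc f_\theta+2\beta\ell'\le C\log\Lambda$.
Thus $1/\alpha$ in Lemma~\ref{lem:ula} is polynomial.
So are $\sup\|\nabla^2V\|$ and $|\nabla V(0)|$, and therefore so is
\[
\KL(q^{(0)}\|q)\le\frac1{2\alpha}\E\,|\nabla V(y^{(0)})-y^{(0)}|^2 .
\]
Choose $1/\epsilon$, and then $K$, as sufficiently large powers of $\Lambda$.
By Lemma~\ref{lem:ula} and Pinsker's inequality, each of these chains ends within total variation distance $\delta/(4H)$ of its target.
With exact samples, $g_t$ would be unbiased for $\nabla J(\theta_t)$.
Writing $\E_t$ for the expectation given $\theta_0,\dots,\theta_t$, we conclude that $|\E_tg_t-\nabla J(\theta_t)|\le\delta$ whenever $\theta_t\in\Theta$.

\emph{Descent.}
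Let $\tau$ be the first $t$ with $\theta_t\notin\Theta$.
For $t<\tau$ the step has length at most $\gamma H\le1/H$, so Taylor's formula gives
\[
\E_tJ(\theta_{t+1})\le J(\theta_t)-\gamma\langle\nabla J(\theta_t),\E_tg_t\rangle+\frac{\gamma^2H^3}2\le J(\theta_t)-\frac\gamma2|\nabla J(\theta_t)|^2+\gamma\delta^2 .
\]
Since $q_{\theta_0}=q_0$, Jensen's inequality gives $J(\theta_0)\le\beta\ell(d+1)s^2/2+\lambda\le\Lambda^4-1$.
Summing over $t<T\wedge\tau$ and using $T\gamma\delta^2=1$, we obtain
\[
\E J(\theta_{T\wedge\tau})+\frac\gamma2\,\E\sum_{t<T\wedge\tau}|\nabla J(\theta_t)|^2\le\Lambda^4 .
\]
Markov's inequality, applied to each term, yields
\[
\Pr\{\tau\le T\}\le\Lambda^{-3},\qquad
\Pr\{\hat t<\tau,\ |\nabla J(\hat\theta)|>\mu\}\le\frac{2\Lambda^4}{\gamma T\mu^2}=2\Lambda^{-4}.
\]
Together with Lemma~\ref{lem:feat} and Theorem~\ref{thm:land}, this proves (a).

\emph{Evaluation.}
Condition on an output $\hat\theta$ as in (a).
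The $M$ Langevin samples can be coupled to agree with independent samples from $q_{\hat\theta}$, except with probability $M\delta\le\Lambda^{-3}$.
Apply Lemma~\ref{lem:eval} of Appendix~\ref{app:eval} with $\varepsilon=1/\Lambda$ and $t=4\log\Lambda$, and add the bound on $\cL$ from \eqref{eq:cert}.
This gives \eqref{eq:final}, with total failure probability at most $8\Lambda^{-3}\le\Lambda^{-2}$.
\end{proof}

\subsection{Consistency of the Computed Estimate}

Let $x_1,x_2,\dots$ be independent samples from an arbitrary source $P_X$ on $\R^d$, and put $F^*=F(P_X)\in[0,\infty]$.
For each $N$, choose a radius $s$ of $P_N$ and a number $M$ of model samples.
Run Algorithm~\ref{alg} on $P_N$ with the least integer $\Lambda\ge\max\{N,M\}$ that satisfies \eqref{eq:Lambda}, and call the output $\hat\theta_N$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Let $M=\lceil Ns^{d+3}\rceil$. For every source,
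\[
\hL(\hat\theta_N)\to F^*\qquad\text{almost surely}.
\]
If $F^*<\infty$, then almost surely every subsequence of $(q_{\hat\theta_N})$ has a further subsequence that converges weakly to an optimal marginal.
Along it, $p_{\hat\theta_N}(\cdot|x)$ converges weakly to the associated optimal conditional distribution for every $x$.
\item[(b)] Let $\rho(x,y)=|x-y|^2$, $s=\max\{1,2\max_{i\le N}|x_i|\}$ and $M=N$.
If $\E|X|^\nu<\infty$ for some $\nu>d+2$, the conclusions of (a) hold.
Moreover, almost surely the cost is polynomial in $N$ for all large $N$, and
\[
\hL(\hat\theta_N)-F(P_N)=O\big(N^{-1+(d+2)/\nu}\log^2N\big).
\]
If $P_X$ is sub-Gaussian, then $\sqrt N\,(\hL(\hat\theta_N)-F^*)$ is bounded in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Given the data, the failure probability in Theorem~\ref{thm:train}(b) is at most $N^{-2}$.
By the Borel-Cantelli lemma, \eqref{eq:cert} and \eqref{eq:final} almost surely hold for all large $N$.
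In case (a), we have $\Lambda=M$ for large $N$ and $s\le M^{1/(d+3)}$, so the right side of \eqref{eq:final} tends to zero.
In case (b), the moment condition gives $s=O(N^{1/\nu})$ almost surely.
Hence $\Lambda=N$ for large $N$, which gives the stated cost and error.
In both cases, with $Q_N=q_{\hat\theta_N}$, almost surely
\begin{equation}\label{eq:gap}
\hL(\hat\theta_N)-F(P_N)\to0,\qquad F(P_N,Q_N)-F(P_N)\to0 .
\end{equation}

We finish with the classical compactness argument for maximum likelihood \cite{kw,hk}.
The strong law of large numbers, applied to each member of a minimizing sequence for $F(P_X,\cdot)$, gives $\limsup F(P_N)\le F^*$ almost surely.
The sub-probability measures on $\R^d$ form a compact metrizable space in the vague topology.
Since $\kappa(x,\cdot)$ vanishes at infinity, $Q\mapsto\min\{m,-\log Z_Q(x)\}$ is continuous on this space, with values in $[0,m]$.
Write $F_m(P,Q)$ for its integral against $P$.
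The uniform law of large numbers gives $\sup_Q|F_m(P_N,Q)-F_m(P_X,Q)|\to0$ almost surely, for all integers $m\ge1$.

Every subsequence of $(Q_N)$ has a further subsequence with a vague limit $Q$.
Along it, \eqref{eq:gap} and monotone convergence give
\[
F^*\ge\liminf F(P_N)\ge\sup_mF_m(P_X,Q)=F(P_X,Q)\ge F^*-\log Q(\R^d)\ge F^* .
\]
Thus $F(P_N)\to F^*$, and $\hL(\hat\theta_N)\to F^*$ by \eqref{eq:gap}.
If $F^*<\infty$, the same inequalities show that $Q$ has mass one and is optimal.
The convergence to $Q$ is then weak.
The conditional distributions converge because $\kappa(x,\cdot)$ is positive, bounded and continuous.

Finally, for sub-Gaussian sources under squared error, \cite[Prop.~4.3]{wgd} gives $\E|F(P_N)-F^*|=O(N^{-1/2})$.
Combining this with the error bound in (b) for some $\nu>2d+4$ proves the last claim.
\end{proof}

\subsection{Discussion}\label{sec:disc}

\emph{The idealized estimator.}
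Whenever $\hat\theta_N\in\Theta$, we have $F(P_N)\le\inf_{\theta\in\Theta}\hL(\theta)\le\hL(\hat\theta_N)$.
So Theorem~\ref{thm:main} also yields the conclusion of \cite[Thm.~1]{ebrd} under Assumption~\ref{ass}, for explicit compact sets that depend on the data and not on the unknown optimizer.

\emph{Nonsmooth distortions.}
Let $\rho(x,y)=\|x-y\|$ for any norm, such as the $L_1$ distortion used in \cite{ebrd}.
Put $u=\Lambda^{-1/2}$ and $U\sim\mathcal N(0,I)$, and train with
\[
\tilde\rho(x,y)=\E\|x-y+uU\|-\E\|uU\| .
\]
This function is smooth, convex and even in $x-y$.
Its Hessian is $O(1/u)$, and $|\tilde\rho-\rho|=O(u)$.
Once $\Lambda$ exceeds a constant depending on $\beta$ and the norm, Theorem~\ref{thm:train}(a) therefore applies to $\tilde\rho$, with a radius of order $1+\max_i|x_i|$.
Passing from $\tilde\rho$ to $\rho$ multiplies $c_\theta$ by $e^{O(u)}$.
Neither \eqref{eq:blahut}, Lemma~\ref{lem:eval} nor the compactness argument uses smoothness.
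Hence Theorem~\ref{thm:train} holds for $\rho$ with $O(\Lambda^{-1/2})$ in place of $1/\Lambda$ in the error bounds, and Theorem~\ref{thm:main}(a) holds as stated.

\emph{Limitations.}
The exponents in our bounds are large and grow with $d$, so the results do not show that the method is faster than BA on a grid.
They also concern the penalized algorithm.
Proposition~\ref{prop:trap} shows that a bad local minimum exists without the penalty, but not that the iteration started at $\theta_0$ reaches it.

\section{Conclusion}

We have extended the consistency of the EBRD estimator from an exact minimizer with exact samples to the output of a finite algorithm, with no assumption on the optimal reproduction distribution.
A $\chi^2$ penalty handles both computational obstacles: it makes stationary points nearly optimal, and it keeps the Langevin mixing time polynomial.
It remains open to identify classes of sources for which the cost is also polynomial in the dimension.

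\appendices

\section{Monte Carlo Estimation of the Loss}\label{app:eval}

\begin{lemma}\label{lem:eval}
Suppose that $0\le\beta\rho(x,y)\le C_0(1+|x-y|^2)$.
Let $P=P_N$ with all $|x_i|\le s$, let $E_\theta$ be given by \eqref{eq:net}, and assume $\sup c_\theta\le1+\varepsilon$ with $\varepsilon\le1$.
If $y_1,\dots,y_M$ are independent with law $q_\theta$ and $t\ge1$, then with probability at least $1-(2N+2)e^{-t}$,
\[
\hL(\theta)-\cL(\theta)\le\varepsilon+Cs^{d+2}t^2/M .
\]
In this lemma and its proof, $C$ depends only on $d$ and $C_0$.
\end{lemma}

\begin{proof}
Put $S_i=\sum_j\kappa(x_i,y_j)$, $m_i=\E S_i=MZ_\theta(x_i)$ and $\Phi(u)=u-1-\log u$.
Then
\begin{equation}\label{eq:split}
\hL(\theta)-\cL(\theta)=\frac1M\sum_{j=1}^M\big(1-c_\theta(y_j)\big)+\frac1N\sum_{i=1}^N\Phi(S_i/m_i).
\end{equation}
The variables $1-c_\theta(y_j)$ lie in $[-1,1]$, and have mean zero and variance $\E_{q_\theta}c_\theta^2-1\le\varepsilon$.
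By Bernstein's inequality, the following hold outside an event of probability $(2N+1)e^{-t}$.
The first average in \eqref{eq:split} is at most $\sqrt{2t\varepsilon/M}+t/M\le\varepsilon+2t/M$, and
\[
|S_i-m_i|\le\sqrt{2tm_i}+t\qquad\text{for all }i .
\]
Since $f_\theta$ vanishes outside $\Ball(0,3s)$, we have $q_\theta(|y|>u)\le q_0(|y|>u)/q_0(|y|>3s)$ for $u\ge3s$.
So $|y_1|\le Cs\sqrt t$ outside a further event of probability $e^{-t}$.

If $m_i\ge16t$, then $|S_i/m_i-1|\le2\sqrt{t/m_i}\le1/2$.
Since $\Phi(u)\le(u-1)^2$ for $u\ge1/2$, we get $\Phi(S_i/m_i)\le4t/m_i$.
If $m_i<16t$, then $S_i\le23t$ and $-\log S_i\le\beta\rho(x_i,y_1)\le Cs^2t$, so
\[
\Phi(S_i/m_i)\le23t/m_i+\log(16t)+Cs^2t\le Cs^2t^2/m_i .
\]
Finally, cover $\Ball(0,s)$ by at most $Cs^d$ unit balls.
At each center $z$ we have $c_\theta(z)\le2$, and $\kappa(x_i,z)\ge e^{-2C_0}$ for the data points in that ball.
Summing over the centers gives $\frac1N\sum_i1/Z_\theta(x_i)\le Cs^d$.
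Hence the second average in \eqref{eq:split} is at most $Cs^{d+2}t^2/M$.
\end{proof}

\section{Proof of Lemma~\ref{lem:feat}}\label{app:feat}

Let $\varsigma(t)=\tanh(t+1)-\tanh(t-1)$, which is the convolution of $\operatorname{sech}^2$ with the indicator of $[-1,1]$.
It is even, it satisfies $0<\varsigma(t)\le Ce^{-2|t|}$, and
\[
C_1:=\int\varsigma(t)\cos t\dd t=\frac{2\pi\sin1}{\sinh(\pi/2)}>2 .
\]
Let $p\le1$ be the density of $\mathcal N(0,\sigma^{-2}I)$. Then
\[
\varphi_z(y)=\int\cos\big(w\cdot(y-z)\big)p(w)\dd w,\qquad
\cos\big(w\cdot(y-z)\big)=\frac1{C_1}\int\varsigma(w\cdot y+b)\cos(b+w\cdot z)\dd b .
\]
By Chebyshev's inequality, restricting the first integral to $[-\Omega,\Omega]^d$ changes it by at most $d/(\sigma\Omega)^2=d\xi^2$.
For such $w$ and $|y|\le3s$, we have $|w\cdot y|\le B/2$.
Restricting the second integral to $|b|\le B-1$ therefore changes it by at most $Ce^{-B}$.
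Now expand $\varsigma$ and shift $b$ by $\pm1$.
Since the initialization box has volume $A$, we obtain a function $\psi_z$ with $|\psi_z|\le2A/C_1\le A$ and
\[
\sup_{|y|\le3s}\Big|\E\big[\psi_z(w_1^0,b_1^0)\tanh(w_1^0\cdot y+b_1^0)\big]-\varphi_z(y)\Big|\le\xi/4 .
\]

Take nets of $\Ball(0,s)$ and $\Ball(0,3s)$ with mesh $\xi/(8A\Omega\sqrt d)$ and polynomial size.
For $z$ in the first net, set $v_l=\psi_z(w_l^0,b_l^0)/\sqrt W$, so that $|v|\le A$.
For $y$ in the second net, Hoeffding's inequality shows that the sum in Lemma~\ref{lem:feat} deviates from its mean by more than $\xi/4$ with probability at most $2\exp(-W\xi^2/(32A^2))$.
Since $W\ge(A/\xi)^{12}$, the union bound over both nets is less than $\Lambda^{-3}$.
The sum is $A\Omega\sqrt d$-Lipschitz in $y$, and $\varphi_z(y)$ is $\Omega$-Lipschitz in each of $y$ and $z$.
Passing from arbitrary $y$ and $z$ to the nearest net points thus adds at most $3\xi/8$ to the error, which proves the lemma. \hfill$\square$

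\section{Proof of Proposition~\ref{prop:trap}}\label{app:trap}

The choice $Q=P$ bounds $F(P)$ by the entropy of $P$, which is less than $0.016$.
The source has mean $0$ and variance $0.2$.
Put $n=\mu^{-1/3}$, so that $W=n^9$.
In this proof, the constants in $O(\cdot)$ and the reciprocals of the positive constants $c_0,\varrho$ are bounded by a power of $\Lambda$ that does not depend on $k$.
For large $k$, they are therefore dominated by any fixed positive power of $n$.
The value of $c_0$ may decrease from line to line.

\emph{Step 1: an energy with a single well.}
Let $\phi(y)=W^{-1/2}\zeta(y/s)\big(\tanh(w_l^0y+b_l^0)\big)_{l\le W}$, and put $g_u=\langle u,\phi\rangle$ for $u\in\R^W$.
The vector $\phi$ and its first three derivatives have norm $O(1)$, uniformly in $y$.
Let $u_0$ be the orthogonal projection of $\phi''(0)$ onto $\phi'(0)^\perp$.
Then $g_{u_0}'(0)=0$ and $g_{u_0}''(0)=|u_0|^2$.

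We have $\E|\phi'(0)|^2\ge c_0$, and $\E\langle\phi''(0),\phi'(0)\rangle=0$ by symmetry in $w$.
Averaging over the sign of $b$ gives
\[
\bar g(y):=\E\langle\phi''(0),\phi(y)\rangle=-4\,\zeta(y/s)\,\E\frac{w^2\tanh^2b}{\cosh2wy+\cosh2b},
\]
where $(w,b)$ is uniform on the initialization box.
For each $(w,b)$ the fraction is nonnegative and largest at $y=0$.
Keeping only $w,b\in[1/2,1]$ in the difference, we get $\bar g(y)-\bar g(0)\ge c_0\min\{1,y^2\}$.

The three inner products above are averages of $W$ independent terms.
Apply Chebyshev's inequality to each, regarding the last as an element of the Sobolev space $H^3[-3s,3s]\subset C^2$.
With probability $1-O(W^{-1/2})\ge1-1/\Lambda$, we obtain $|\phi'(0)|^2\ge c_0$ and $\|g_{u_0}-\bar g\|_{C^2}=O(W^{-1/4})$.
Both functions have zero derivative at the origin, so on this event
\[
g_{u_0}(y)-g_{u_0}(0)\ge c_0\min\{1,y^2\},\qquad|u_0|^2\ge c_0 .
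\]

The function $\Psi(u)=0.6/\langle u,u_0\rangle+|u|^2/2$ is $1$-strongly convex on $\{\langle u,u_0\rangle>0\}$.
Its minimizer is $u^*=0.6^{1/3}|u_0|^{-4/3}u_0$.
We have $\|g_u-g_{u^*}\|_{C^3}=O(|u-u^*|)$.
Hence there is $\varrho\in(0,1]$ such that, for $|u-u^*|\le\varrho$, we have $\langle u,u_0\rangle\ge c_0$ and $g_u$ has a minimizer $y_u\in[-1,1]$ with
\begin{equation}\label{eq:well}
g_u(y)-g_u(y_u)\ge c_0\min\{1,(y-y_u)^2\}\qquad\text{for all }y .
\end{equation}
Note that $y_{u^*}=0$.
Since $g_u'(y_u)=0$, we have $\langle u,\phi'(0)\rangle=O(|y_u|)$, and therefore
\begin{equation}\label{eq:curv}
g_u''(y_u)=\langle u,\phi''(0)\rangle+O(|y_u|)=\langle u,u_0\rangle+O(|y_u|).
\end{equation}

\emph{Step 2: the loss near this energy.}
Let $Y$ have density $q\propto q_0e^{-ng_u}$, and consider $\sqrt n\,(Y-y_u)$.
On $|z|\le n^{1/10}$ its density is proportional to
\[
\exp\Big(-\tfrac12g_u''(y_u)z^2+O\big(n^{-1/2}(|z|+|z|^3)\big)\Big).
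\]
By \eqref{eq:well} and the Gaussian factor $q_0$, the rest of the line contributes $O(n^2e^{-c_0n^{1/5}})$ to its absolute moments of order at most three.
Thus
\[
m:=\E Y=y_u+O(1/n),\qquad\operatorname{Var}Y=\frac1{ng_u''(y_u)}+O(n^{-3/2}),\qquad\E|Y-m|^3=O(n^{-3/2}).
\]
Expanding $\kappa(x,\cdot)$ at $m$ gives, for $|x|\le10$,
\[
-\log Z_q(x)=(x-m)^2+\big(1-2(x-m)^2\big)\operatorname{Var}Y+O(n^{-3/2}).
\]

Now let $\theta=\theta_0+n(u,v)$, where $v$ collects the coordinates of the hidden layer and $|u-u^*|^2+|v|^2\le\varrho^2$.
Then $\sup|f_\theta-ng_u|=O(n^2/\sqrt W)=O(n^{-5/2})$, and $\cL(\theta)$ differs from $F(P,q)$ by at most twice this amount.
Averaging the last display over $x\sim P$ and using \eqref{eq:curv}, we obtain
\begin{equation}\label{eq:exp}
n\big(\cL(\theta)-0.2\big)=ny_u^2+\frac{0.6}{\langle u,u_0\rangle}+O\big(|y_u|+n^{-1/2}\big).
\end{equation}

\emph{Step 3: the local minimum.}
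The weight decay term multiplied by $n$ equals $(|u|^2+|v|^2)/2$.
Also $ny_u^2-O(|y_u|)\ge-O(1/n)$.
By \eqref{eq:exp} and the strong convexity of $\Psi$,
\[
n\big(J_0(\theta)-0.2\big)\ge\Psi(u^*)+\tfrac12\big(|u-u^*|^2+|v|^2\big)-O(n^{-1/2}).
\]
At $(u,v)=(u^*,0)$ the left side equals $\Psi(u^*)+O(n^{-1/2})$.
For large $k$, the value at this center is therefore smaller than every value on the boundary of the ball $|u-u^*|^2+|v|^2\le\varrho^2$.
The minimum over the ball is attained in its interior, and is a local minimum of $J_0$.
At that point $J_0\le0.2+O(1/n)$, while \eqref{eq:exp} gives $\cL\ge0.2-O(1/n)$.
This proves the proposition. \hfill$\square$

\end{document}
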